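# Working correlation and rates of convergence in the generalized semiparametric model for longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

In spline-based generalized estimating equations, the working correlation changes the efficiency of the estimator but not its rate of convergence. We ask whether this remains true in the generalized semiparametric mixed model, where the equations are averaged over the posterior distribution of the random effects. It does not, even when the model is correctly specified. An explicit function $w$ of time decides the matter. With $n$ subjects and $L$ spline intervals, a locally identified equation gives the usual squared error $L/n$ if $w$ has no zero. If $w$ has a zero, every solution has squared error at least of order $L^2/n$. At a simple zero we prove a refined bound whose exponent varies continuously with the working correlation, and we show that it is attained in a two-visit design. There, for Gaussian responses and working correlation $\rho$, the squared error of the curve has exact order $L^{\max(2,1+2|\rho|)}/n$, and the regression coefficient has variance of order $L^{\max(0,1-2\rho)}/n$. For Poisson responses with a normal random intercept, we find all working correlations for which $w$ cannot vanish.

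## 1. Introduction

Repeated measurements on a subject are correlated, and their mean often follows a time trend of unknown shape. The generalized semiparametric mixed model (GSMM) describes the first feature by random effects and the second by a smooth function. Taavoni and Arashi (2019) fit it by writing a generalized estimating equation (GEE) conditionally on the random effects, approximating the trend by a spline, and averaging over the posterior distribution of the random effects. Their equation contains a working correlation matrix whose limit need not be the true one.

For marginal models, the role of this matrix is well understood. Liang and Zeger (1986) showed that it affects only efficiency. Huang et al. (2007), Ma et al. (2013) and Cheng et al. (2014) developed the corresponding theory for splines, with root-$n$ normality under general working covariances. In that literature the linearized equation is positive definite, and it leads to integral equations of the second kind (see also Wang et al., 2005). Averaging over unobserved variables goes back to Heyde and Morton (1996) and Rosen et al. (2000), and to McCulloch (1997) for mixed-model likelihoods. Taavoni and Arashi (2019, Theorems 2 and 3) state the usual rates for the averaged equation, under conditions given in a supplement that we have not seen. To our knowledge, it has not been asked whether the working correlation can change these rates.

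In this paper we show that it can. After averaging, the effective weight matrix is a product of two positive definite matrices, and such a product can have negative diagonal entries. The linearized equation can then be an integral equation of the *third* kind, whose leading coefficient vanishes. We give a necessary and sufficient condition for the usual rate in a locally identified model, a lower bound for any number of visits, and matching upper bounds for two visits. In particular, positive definiteness of the working correlation is not enough for the usual conclusions.

Third-kind equations were studied by Bart and Warnock (1973). Vainikko (2009) and Allaei et al. (2017) treat Volterra equations whose coefficient vanishes at the initial point. We need sharp bounds for spline Galerkin matrices at an interior zero, and we prove them here. The smallest singular value of these matrices plays the role of the sieve measure of ill-posedness of Blundell et al. (2007). In our case the ill-posedness comes from the estimating equation, since working independence attains the usual rate on the same data.

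Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 applies them to Gaussian and Poisson responses, and Section 5 concludes. Regularity conditions, lemmas and proofs are in the Supplementary Materials.

## 2. Generalized Semiparametric Model

### 2.1. Model specification

We observe $n$ independent and identically distributed subjects. Subject $i$ has $m\ge2$ visits at times $0\le t_{i1}<\dots<t_{im}\le1$. Given a random effect $u_i$ with known distribution, the responses $y_{ij}$ are independent and follow an exponential family with unit dispersion and canonical parameter
$$X_{ij}^\top\beta+f(t_{ij})+Z_{ij}^\top u_i .$$
The dimension $p$ of $\beta$ is fixed. Thus we study the oracle estimator, which a penalized procedure aims to reproduce.

The parameter $\theta=(\beta,f)$ lies in $\mathcal H=\mathbb R^p\times L^2[0,1]$, with $\|\theta\|^2=|\beta|^2+\int f^2$, and has true value $\theta_0$. Write $\eta_i(\theta)$ for the vector with entries $X_{ij}^\top\beta+f(t_{ij})$. Let $\mathcal S_L$ be the splines of degree $d$ with simple knots on $L$ equal intervals of length $h=1/L$. Put $\mathcal H_L=\mathbb R^p\times\mathcal S_L$, and let $P$ denote orthogonal projection onto either space.

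### 2.2. Estimation procedure

Let $\mu_i$ and $A_i$ be the conditional mean vector and the diagonal matrix of conditional variances. For a positive definite working correlation $R$, put
$$\Psi_i(\eta)=\mathbb E_{u|y}\big[A_i^{1/2}R^{-1}A_i^{-1/2}(y_i-\mu_i)\big],$$
where all terms, including the posterior, are evaluated at the fixed-effects predictor $\eta$. Define $S_n(\theta)\in\mathcal H_L$ by
$$\langle g,S_n(\theta)\rangle=\frac1n\sum_{i=1}^n\eta_i(g)^\top\Psi_i(\eta_i(\theta)),\qquad g\in\mathcal H_L. \tag{1}$$
Then $S_n(\theta)=0$ is equation (9) of Taavoni and Arashi (2019). By a *solution* we mean any $\hat\theta\in\mathcal H_L$ with $\|S_n(\hat\theta)\|=o_p(n^{-1/2})$.

For $f_0\in C^r$ with $2\le r\le d+1$, the standard choice is $L\asymp n^{1/(2r+1)}$. The usual squared error is then $L/n\asymp n^{-2r/(2r+1)}$.

## 3. Rates of Convergence in the GSMM

### 3.1. The linearized equation

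Drop the subject index, and define the matrix $K$ and the operator $\mathcal K$ on $\mathcal H$ by
$$K=-\mathbb E\Big[\frac{\partial\Psi}{\partial\eta^\top}(\eta(\theta_0))\,\Big|\,X,Z,t\Big],\qquad \langle g,\mathcal K\theta\rangle=\mathbb E[\eta(g)^\top K\eta(\theta)].$$
The block of $\mathcal K$ acting on functions is
$$\mathcal K_0f(s)=w(s)f(s)+\int_0^1\kappa(s,t)f(t)\,dt,$$
where
$$w(s)=\sum_j\mathbb E(K_{jj}\mid t_j=s)\,p_j(s),\qquad \kappa(s,t)=\sum_{j\ne k}\mathbb E(K_{jk}\mid t_j=s,t_k=t)\,p_{jk}(s,t).$$
Here $p_j$ and $p_{jk}$ are the marginal densities of the visit times.

Write $\kappa_+$ and $\kappa_-$ for $\kappa$ on $t>s$ and $t<s$. Since the visits are ordered and $K$ need not be symmetric, $\kappa$ can jump across the diagonal. At a simple zero $t_0\in(0,1)$ of $w$, define
$$\gamma=\frac{\kappa_+(t_0,t_0)-\kappa_-(t_0,t_0)}{w'(t_0)},\qquad a=\max\{|\gamma|,\tfrac12\}. \tag{2}$$
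If $R=I$, then $K$ is the marginal Fisher information for $\eta$. In that case $w>0$ and $\mathcal K$ is injective.

### 3.2. Asymptotic properties

We write $T_n\gtrsim_p r_n$ if $\lim_{\epsilon\to0}\limsup_n\mathbb P(T_n\le\epsilon r_n)=0$, and $T_n\asymp_p r_n$ if also $T_n=O_p(r_n)$. We call the equation *affine* if $\Psi$ is affine in $\eta$, as in the Gaussian linear mixed model. Conditions (A.1)–(A.4) are listed in Section S.1.

**Theorem 1 (Dichotomy).** *Assume (A.1)–(A.4).*

*(i) If $w$ has no zero in $[0,1]$ and $\mathcal K$ is injective, there is a solution with $\|\hat\theta-\theta_0\|^2=O_p(L/n)$. Each coordinate of $\hat\beta-\beta_0$ is asymptotically normal with variance of order $1/n$.*

*(ii) If $w$ has a zero in $[0,1]$, every solution satisfies $\|\hat\theta-\theta_0\|^2\gtrsim_pL^2/n$.*

A sign change of $w$ persists under small changes of the model, so case (ii) is not confined to isolated designs.

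**Theorem 2 (Degree of ill-posedness).** *Assume (A.1)–(A.4), with the functions in (A.3) infinitely differentiable. If $w$ has a simple zero in $(0,1)$, every solution satisfies*
$$\|\hat\theta-\theta_0\|^2\gtrsim_p\min\{L^{1+2a}/n,\;c_n\},$$
*where $c_n=1/L$ in the affine case and $c_n=(nL)^{-1/2}$ otherwise.*

To show that the exponent is sharp, consider the *two-visit design*. Here $m=2$, the times are the order statistics of two independent uniform variables, and $X=(0,1)^\top$, so that $\beta$ is the effect of the second visit. If $K$ is a constant matrix with $K_{11}K_{22}<0$, then
$$w(s)=2K_{11}(1-s)+2K_{22}s,\qquad t_0=\frac{K_{11}}{K_{11}-K_{22}},\qquad\gamma=\frac{K_{12}-K_{21}}{K_{22}-K_{11}} .$$

**Theorem 3 (Exact rates).** *Assume (A.1)–(A.4) in the two-visit design, with $K$ constant and nonsingular, $K_{11}K_{22}<0$, $\gamma\notin\mathbb Z$ and $|\gamma|\ne1/2$. Let $L^{3+2a}=o(n)$ in the affine case and $L^{3+4a}=o(n)$ otherwise. There is a set $\mathcal B\subset\mathbb R/\mathbb Z$ of at most four points such that, if $Lt_0$ modulo one stays bounded away from $\mathcal B$, some solution satisfies*

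*(i) $\int(\hat f-f_0)^2\asymp_pL^{1+2a}/n$;*

*(ii) $(\hat\beta-\beta_0)/s_n\to N(0,1)$ in distribution, where $s_n^2\asymp L^{(1+2\gamma)_+}/n$.*

*In the affine case the exact root is unique with probability tending to one, and it satisfies (i) and (ii).*

The theorem holds for every spline degree. If $t_0$ is irrational, the excluded values of $L$ can be taken to have arbitrarily small density.

## 4. Examples

### 4.1. Gaussian responses

Let $y=\eta(\theta_0)+Zu+e$, with fixed $Z$, $u\sim N(0,\Sigma)$ and $e\sim N(0,I)$. Put $V=I+Z\Sigma Z^\top$. Then
$$\Psi(\eta)=K(y-\eta),\qquad K=R^{-1}V^{-1}.$$
In the two-visit design, let $\rho$ be the off-diagonal entry of $R$. Up to a common positive factor, $K_{11}=V_{22}+\rho V_{12}$ and $K_{22}=V_{11}+\rho V_{12}$. Symmetry of $RK$ gives $K_{12}-K_{21}=-\rho(K_{22}-K_{11})$. Hence $\gamma=-\rho$: the working correlation itself is the exponent.

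**Corollary 1 (Gaussian rates and selection).** *In this model, suppose that $\min(V_{11},V_{22})+\rho V_{12}<0$ and $|\rho|\ne1/2$. Let $f_0\in C^r$ with $2\le r\le d+1$, and let $L\asymp n^{1/(2r+1)}$, with $Lt_0$ bounded away from $\mathcal B$. Then*
$$\int(\hat f-f_0)^2\asymp_p\frac{L^{\max(2,\,1+2|\rho|)}}n,\qquad s_n^2\asymp\frac{L^{(1-2\rho)_+}}n .$$
*Suppose further that $\beta_0=0$ and that $\beta$ receives the SCAD penalty of Fan and Li (2001), with tuning parameter $\lambda_n$. The probability that the penalized equation has a root with $\beta=0$, in the subgradient sense, tends to one if $\lambda_n/s_n\to\infty$ and to zero if $\lambda_n/s_n\to0$.*

When $\rho<1/2$, the customary condition $\sqrt n\lambda_n\to\infty$ therefore no longer ensures correct selection.

Condition (A.2) also holds if $e\sim N(0,R)$, with the same $\Psi$. So the same rates occur when the working correlation is the *true* conditional correlation, while $R=I$ still gives the usual rates. Table 1 gives some values.

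**Table 1.** Orders given by Theorem 1(i) and Corollary 1, for $\Sigma=1$ and $L\asymp n^{1/5}$.

| $Z^\top$ | $\rho$ | $\int(\hat f-f_0)^2$ | Variance of $\hat\beta$ |
|---|---|---|---|
| $(\pm1,8)$ | $0$ | $n^{-0.8}$ | $n^{-1}$ |
| $(-1,8)$ | $0.4$ | $n^{-0.6}$ | $n^{-0.96}$ |
| $(-1,8)$ | $0.9$ | $n^{-0.44}$ | $n^{-1}$ |
| $(1,8)$ | $-0.4$ | $n^{-0.6}$ | $n^{-0.64}$ |
| $(1,8)$ | $-0.9$ | $n^{-0.44}$ | $n^{-0.44}$ |

### 4.2. Poisson responses

Consider the log link and a random intercept with $\mathbb Ee^u=1$. Put $\bar\mu=\exp\{\eta(\theta_0)\}$, $\bar A=\operatorname{diag}(\bar\mu)$, $\Lambda=\sum_j\bar\mu_j$ and $v=(\bar\mu/\Lambda)^{1/2}$. The factor $A^{1/2}R^{-1}A^{-1/2}$ does not depend on $u$, and differentiation gives
$$K=\bar A^{1/2}R^{-1}(I-\ell\,vv^\top)\bar A^{1/2},\qquad \ell=\Lambda\,\mathbb E\operatorname{var}(e^u\mid y). \tag{3}$$

**Proposition 1 (Safe working correlations).** *Let $u$ be normal with positive variance. Then $w$ has no zero for every design satisfying (A.1), and every bounded $\theta_0$, if and only if $R^{-1}$ has no positive off-diagonal entry.*

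Thus exchangeable and AR(1) matrices with $\rho\ge0$ keep $w$ positive. Those with $\rho<0$ can lose the usual rate. So can every 1-dependent matrix with $\rho\neq0$ when $m\ge3$, since the $(1,3)$ entry of its inverse is positive.

Now let $e^u$ be gamma with variance $\tau$, so that $\ell=\tau\Lambda/(1+\tau\Lambda)$. Take the two-visit design with constant $f_0$, and put $x=-\rho\tau\sqrt{\bar\mu_1\bar\mu_2}$. Up to a common positive factor,
$$K_{11}=\bar\mu_1(1+\tau\bar\mu_2-x),\quad K_{22}=\bar\mu_2(1+\tau\bar\mu_1-x),\quad K_{12}-K_{21}=x(\bar\mu_1-\bar\mu_2).$$
So $w$ changes sign exactly when $x>1+\tau\min_j\bar\mu_j$, and then $\gamma=x/(x-1)$. Every value in $(1,\infty)$ occurs. The exponent in Theorem 3 is therefore unbounded over correctly specified Poisson models.

## 5. Conclusions

After posterior averaging, the working correlation can determine the rates for both the curve and the regression coefficients, and the size of penalty needed for selection. The function $w$ gives a direct check on a proposed working correlation. The problem does not arise under working independence.

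Theorems 1 and 2 hold for any number of visits. The matching upper bound is proved only in the two-visit design, away from the exceptional values in Theorem 3. We have taken the random-effects distribution as known and the posterior expectation as exact, so Monte Carlo error is not covered.

## Supplementary Materials

### S.1. Regularity conditions

**(A.1)** The matrix $X$ is bounded. The vector $t$ has a positive, continuously differentiable density on the closed simplex $\{0\le t_1\le\dots\le t_m\le1\}$. Also $\mathbb E|\eta(\theta)|^2\ge c\|\theta\|^2$ for all $\theta\in\mathcal H$.

**(A.2)** Given $(X,Z,t)$, the vector $\Psi(\eta(\theta_0))$ has mean zero and covariance at least $cI$. On the unit ball around $\eta(\theta_0)$, the function $\Psi$ and its first two derivatives are bounded by a variable $H$ with $\mathbb E(H^4\mid X,Z,t)\le C$.

**(A.3)** The time density and the conditional expectations of $K$, $KX$ and $X^\top K$ given $t$ are continuously differentiable on the closed simplex.

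**(A.4)** $L\to\infty$, $L^5=O(n)$ and $\|f_0-Pf_0\|_\infty=O(\sqrt{L/n})$.

The projection $P$ is bounded in the supremum norm uniformly in $L$ (de Boor, 1976). Hence (A.4) holds for the standard choice of $L$. Visit indicators satisfy (A.1), because the densities $p_j$ overlap. Condition (A.2) is immediate in the Gaussian and Poisson–gamma examples, and Section S.5 checks it for the Poisson–normal model.

Let $B$ be the centred cardinal B-spline of degree $d$. We use the basis $B_k(t)=B((t-\tau_k)/h)$, where $\tau_k=(k-\frac{d+1}2)h$ and $1\le k\le L+d$. On $[0,1]$ we have $\sum B_k=1$ and $\|\sum c_kB_k\|^2\asymp h\sum c_k^2$. On each knot interval, a spline satisfies $f^2\le CL\int f^2$, the integral being over that interval.

### S.2. Stochastic expansion

Let $M_L$ be the restriction of $P\mathcal K$ to $\mathcal H_L$, and let $\sigma_L$ be its smallest singular value. Put $\theta_L=P\theta_0$ and $\xi_n=S_n(\theta_0)$. The Frobenius norm is denoted $\|\cdot\|_F$.

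**Lemma 1.** *For $\vartheta\in\mathcal H_L$ with $\|\vartheta\|\le cL^{-1/2}$,*
$$S_n(\theta_L+\vartheta)=\xi_n+r_n-(M_L+\Delta_n)\vartheta+Q_n(\vartheta).$$
*Here $\|r_n\|=o_p(n^{-1/2})$ and $\|\Delta_n\|=O_p(L/\sqrt n)$. Uniformly in $\vartheta$, $\|Q_n(\vartheta)\|\le O_p(\sqrt L)\|\vartheta\|^2$, and $Q_n=0$ in the affine case. For nonrandom unit vectors $g=g_n\in\mathcal H_L$, we have $\|\Delta_n^*g\|=O_p(\sqrt{L/n})$, and $\langle g,\xi_n\rangle$ is asymptotically normal with mean zero and variance of order $1/n$.*

*Proof.* The map $g\mapsto\eta_i(g)$ on $\mathcal H_L$ has Frobenius norm $O(\sqrt L)$. For each knot interval $J$, the variable $Ln^{-1}\sum_iH_i1\{t_{ij}\in J\}$ has bounded mean and variance $O(L/n)$. Chebyshev's inequality and a union bound give
$$n^{-1}\sum_iH_i|\eta_i(g)|^2\le O_p(1)\|g\|^2\quad\text{uniformly on }\mathcal H_L. \tag{4}$$
Expand $S_n$ about $\theta_L$. The bound on $Q_n$ follows from (4).

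The derivative of $S_n$ at $\theta_0$ has mean $-M_L$. Its fluctuation has expected squared Frobenius norm $O(L^2/n)$. The adjoint fluctuation applied to $g$ has expected squared norm $O(L/n)$. By (4) and (A.4), moving from $\theta_0$ to $\theta_L$ changes the derivative by $O_p(\sqrt{L/n})$ in operator norm. This proves both bounds on $\Delta_n$.

Next, $r_n=S_n(\theta_L)-S_n(\theta_0)$ is the sum of $P\mathcal K(\theta_0-\theta_L)$, a centred term of order $L/n$, and a quadratic term of order $L^{3/2}/n$. For a spline $f=\sum c_kB_k$, replace $w$ in each term of $wf$ by its value at a point in the support of $B_k$. This shows that $\|(I-P)wf\|\le Ch\|f\|$. The remaining parts of $\mathcal K^*$ map boundedly into $\mathbb R^p\times H^1$, so $\|(I-P)\mathcal K^*P\|\le Ch$. Hence $\|P\mathcal K(\theta_0-\theta_L)\|=O(h\sqrt{L/n})$, and all three terms are $o_p(n^{-1/2})$.

Finally, $\eta_i(g)^\top\Psi_i$ has variance of order one and fourth moment $O(L)$, so Lyapunov's theorem applies. ∎

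The function $\Psi$ is linear in $R^{-1}$. Suppose that the mean and envelope conditions in (A.2) hold for every $R$, as they do in our examples. Replacing $R$ by an estimate $R+O_p(n^{-1/2})$ then adds $O_p(n^{-1/2})$ to $\Delta_n$ and $O_p(\sqrt L/n)$ to $r_n$. Lemma 1, and with it the three theorems, therefore also covers such estimates.

**Lemma 2.** *(i) Let $N=\|M_L^{-1}\|_F$. Suppose that $L^2N^2=o(n)$ and, unless the equation is affine, $LN^4=o(n)$. With probability tending to one there is an exact root $\theta_L+\vartheta$ such that*
$$\|\vartheta\|=O_p(N/\sqrt n),\qquad M_L\vartheta=\xi_n+o_p(n^{-1/2}).$$
*For fixed nonzero $e\in\mathbb R^p\times\{0\}$, the variable $\langle e,\vartheta\rangle$ is asymptotically normal with variance of order $\|(M_L^*)^{-1}e\|^2/n$.*

*(ii) If $\sigma_L=O(L^{-1/2-b})$, every solution satisfies $\|\hat\theta-\theta_0\|^2\gtrsim_p\min\{L^{1+2b}/n,c_n\}$.*

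*Proof.* (i) Consider the ball of radius $\|M_L^{-1}(\xi_n+r_n)\|+N/\sqrt n$, which is $O_p(N/\sqrt n)$. On this ball, $-\Delta_n\vartheta+Q_n(\vartheta)$ is uniformly $o_p(n^{-1/2})$. With probability tending to one, the map $\vartheta\mapsto\vartheta+M_L^{-1}S_n(\theta_L+\vartheta)$ therefore sends the ball into itself. Brouwer's theorem gives the root. Normality follows from Lemma 1, with $g$ proportional to $(M_L^*)^{-1}e$.

(ii) Choose a unit vector $g$ with $\|M_L^*g\|=\sigma_L$, and let $\rho_n^2$ be the stated minimum. On the event $\|\hat\theta-\theta_L\|\le\epsilon\rho_n$, Lemma 1 gives
$$\sqrt n\,|\langle g,\xi_n\rangle|\le o_p(1)+\epsilon\big\{\sqrt n\,\sigma_L\rho_n+O_p(\sqrt L\rho_n)+O_p(\sqrt{nL}\,\rho_n^2)\big\}.$$
The last term is absent in the affine case. The expression in braces is $O_p(1)$, while the left side is asymptotically the modulus of a nondegenerate normal variable. So the limiting probability of the event tends to zero with $\epsilon$. Since $\|\hat\theta-\theta_0\|\ge\|\hat\theta-\theta_L\|$, the claim follows. ∎

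### S.3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) Changing the sign of $\mathcal K$ if necessary, take $w>0$. Then $\mathcal K$ is the sum of the coercive operator $(\beta,f)\mapsto(\beta,wf)$ and a compact operator.

Suppose that unit vectors $g_L\in\mathcal H_L$ satisfy $M_Lg_L\to0$ along a subsequence. Every weak limit is annihilated by $\mathcal K$, and so is zero. The compact part of $\langle g_L,M_Lg_L\rangle$ then tends to zero, which contradicts coercivity. Hence $\liminf\sigma_L>0$ and $\|M_L^{-1}\|_F=O(\sqrt L)$. Apply Lemma 2(i).

(ii) Take $f=h^{-1/2}(B_k-B_{k+1})$, supported in $[0,1]$ within $O(h)$ of the zero. Then $\|f\|\asymp1$, $\int f=0$ and $\|wf\|=O(h)$. The integral $\int\kappa(s,t)f(t)\,dt$ is $O(h^{1/2})$ on the support of $f$ and $O(h^{3/2})$ elsewhere. The Euclidean component of $\mathcal K(0,f)$ is $O(h^{3/2})$. Thus $\sigma_L=O(h)$. Apply Lemma 2(ii) with $b=1/2$, noting that $L^2/n=O(c_n)$ by (A.4). ∎

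Theorem 2 follows from Lemma 2(ii), using the bound just proved when $|\gamma|\le1/2$ and the next lemma otherwise.

**Lemma 3.** *Under the conditions of Theorem 2, if $a=|\gamma|>1/2$, then $\sigma_L=O(h^{a+1/2})$.*

*Proof.* Passing to the adjoint changes the sign of $\gamma$, so assume that $\gamma=-a$. Put $\varepsilon=h^{a+1/2}$ and fix an integer $J>a+1/2$. We construct an approximate null vector by solving successive transport equations.

*Step 1: a local operator.* Let $If(t)=\int_{-\infty}^tf$. Suppose that $f$ is a spline on the whole line, with $\|f\|\asymp1$ and
$$\|(t-t_0)^jI^kf\|_{L^2(\mathbb R)}=O(\varepsilon)\quad\text{for all fixed }j,k\ge0\text{ with }j+k\ge J. \tag{5}$$
Then every $I^kf$ is $O(\varepsilon)$ in $L^2$ outside any fixed neighbourhood of $t_0$. By the Sobolev inequality, $I^kf(0)$ and $I^kf(1)$ are $O(\varepsilon)$ for $k\ge1$.

Integrate by parts $J$ times on each side of the diagonal. This gives, in $L^2[0,1]$,
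$$\mathcal K_0f(s)=w(s)f(s)+\sum_{k=1}^J(-1)^k\,\partial_t^{k-1}(\kappa_+-\kappa_-)(s,s)\,I^kf(s)+O(\varepsilon).$$
The same integration shows that the Euclidean component of $\mathcal K(0,f)$ is $O(\varepsilon)$. Taylor expansion at $t_0$ and (5) now give $\mathcal K_0f=\mathcal Vf+O(\varepsilon)$, where
$$\mathcal V=\sum_{1\le j+k<J}c_{jk}(t-t_0)^jI^k,\qquad c_{10}=w'(t_0),\quad c_{01}=-\gamma w'(t_0).$$

The function $\mathcal Vf$ is $O(\varepsilon)$ near the endpoints, so B-splines cut by an endpoint contribute only $O(\varepsilon)$ to $P\mathcal Vf$. It therefore suffices to find $f$ satisfying (5) for which the whole-line products $h^{-1/2}\langle B_l,\mathcal Vf\rangle$, $l\in\mathbb Z$, have $\ell^2$ norm $O(\varepsilon)$. Complex $f$ is allowed, since we may take its real or imaginary part.

*Step 2: Fourier form.* Write $f(t)=h^{-1/2}F((t-t_0)/h)$, where $F(x)=\sum_lc_lB(x-l-\delta)$ and $\delta$ is the offset of the grid. Let
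$$U(\omega)=\sum_lc_le^{-\mathrm i(l+\delta)\omega},\qquad 0<\omega<2\pi.$$
Any smooth $U$ with compact support in $(0,2\pi)$ arises in this way. The Fourier transform of $F$ then vanishes near zero, so all $I^kF$ decay rapidly.

Put $\omega_l=\omega+2\pi l$ and $\hat B(\omega)=\{\sin(\omega/2)/(\omega/2)\}^{d+1}$. By Parseval's identity, the required $\ell^2$ norm is a constant multiple of the $L^2(0,2\pi)$ norm of $\sum_{q=1}^{J-1}h^q\mathcal A_qU$, where
$$\mathcal A_qU=\sum_{j+k=q}c_{jk}\sum_{l\in\mathbb Z}\hat B(\omega_l)(\mathrm i\partial_\omega)^j\big[(\mathrm i\omega_l)^{-k}\hat B(\omega_l)U(\omega)\big].$$
Let $\varrho=\min(\omega,2\pi-\omega)$. Let $\mathcal C^b$ consist of the smooth functions on $(0,2\pi)$ whose $k$th derivative is $O(\varrho^{b-k})$ for every $k$. Then $\mathcal A_q$ maps $\mathcal C^b$ into $\mathcal C^{b-q}$.

With $\Phi=\sum_l\hat B(\omega_l)^2>0$, the leading operator is
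$$\mathcal A_1U=\mathrm iw'(t_0)\Phi\Big[U'+\Big(\frac{\Phi'}{2\Phi}+\frac\gamma\Phi\sum_l\frac{\hat B(\omega_l)^2}{\omega_l}\Big)U\Big].$$
The coefficient of $U$ in brackets is $\gamma/\omega+\gamma/(\omega-2\pi)$ plus a function smooth on $[0,2\pi]$. Hence $\mathcal A_1U_0=0$, where $U_0$ is $\{\omega(2\pi-\omega)\}^a$ times a smooth positive function. For $b<a$ and $G\in\mathcal C^{b-1}$, the equation $\mathcal A_1U=G$ has the solution
$$U=U_0\int_\pi^\omega\frac{G}{\mathrm iw'(t_0)\Phi U_0}\in\mathcal C^b .$$

*Step 3: construction.* For $1\le q\le J-2$, choose $U_q\in\mathcal C^{a-q}$ successively so that $\mathcal A_1U_q=-\sum_{k<q}\mathcal A_{q+1-k}U_k$. Set
$$U=\zeta(\varrho/h)\sum_{q=0}^{J-2}h^qU_q,$$
where $\zeta$ is smooth, equals zero on $[0,1]$ and equals one on $[2,\infty)$.

This $U$ satisfies the bounds defining $\mathcal C^a$ uniformly in $h$, and it tends to $U_0$ in $L^2$. So $\|f\|\asymp1$. On $\varrho\ge2h$, all terms of order below $h^J$ cancel in $\sum h^q\mathcal A_qU$. On $h\le\varrho\le2h$, every term is $O(h^a)$. The sum is therefore $O(h^J\varrho^{a-J})1\{\varrho\ge h\}$, which has $L^2$ norm $O(\varepsilon)$.

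Finally, the Fourier transform of $x^jI^kF$ at $\omega_l$ is at most $C(1+|l|)^{-1}\varrho^{a-j-k}1\{\varrho\ge h\}$ in modulus. Multiplying by $h^{j+k}$ and using Plancherel's theorem proves (5). ∎

### S.4. Proof of Theorem 3

Dividing $\mathcal K$ by the constant $w'$, we may assume that
$$\mathcal K_0f(s)=(s-t_0)f(s)+\kappa_+\int_s^1f+\kappa_-\int_0^sf,\qquad\kappa_+-\kappa_-=\gamma .$$
Let $T$ be the restriction of $P\mathcal K_0$ to $\mathcal S_L$. Let $\delta$ be $-Lt_0-(d+1)/2$ modulo one. Define
$$\Theta(\delta)=\Big(\frac{1-t_0}{t_0}\Big)^\gamma\frac{\sin\pi(\delta+\gamma/2)}{\sin\pi(\delta-\gamma/2)},\qquad\iota(\delta)=\frac{1-\Theta(\delta)}{\kappa_--\kappa_+\Theta(\delta)} .$$
Since $\gamma\notin\mathbb Z$, both are bijections from $\mathbb R/\mathbb Z$ onto $\mathbb R\cup\{\infty\}$. Put $N_\pm=L^{(1/2\pm\gamma)_+}$, so that $N_+N_-=L^{1/2+a}$.

**Lemma 4.** *Suppose that $\delta$ stays bounded away from the points where $\Theta=0$, $\Theta=\infty$ or $\iota=\infty$. Then*
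$$\|T^{-1}\|_F=O(N_+N_-),\quad\|T^{-1}1\|\asymp N_-,\quad\|(T^*)^{-1}1\|\asymp N_+,\quad\langle1,T^{-1}1\rangle=\iota(\delta)+o(1).$$

*Proof. Step 1: step functions.* Divide $[0,1]$ into consecutive cells of lengths $W_k=\int_0^1B_k\asymp h$, with midpoints $t_0+x_k$. Apart from a bounded number at each end, the cells have length $h$ and midpoint $\tau_k$. Let $T_0$ be the compression of $\mathcal K_0$ to step functions on these cells. Put $\varrho_k=|x_k|+h$.

Let $Y_k$ be the value of $\kappa_+\int_s^1f+\kappa_-\int_0^sf$ at the right end of cell $k$, with $Y_0$ its value at zero. The equation $T_0f=g$ is equivalent to
$$x_kf_k+\tfrac12(Y_{k-1}+Y_k)=g_k,\qquad Y_k-Y_{k-1}=-\gamma W_kf_k,\qquad\kappa_-Y_0=\kappa_+Y_{L+d}.$$
Thus $(x_k-\gamma W_k/2)f_k=g_k-Y_{k-1}$, and
$$Y_k=\Pi_k\Big[Y_0-\gamma\sum_{l\le k}\frac{W_lg_l}{\Pi_l(x_l-\gamma W_l/2)}\Big],\qquad\Pi_k=\prod_{l\le k}\frac{x_l+\gamma W_l/2}{x_l-\gamma W_l/2}.$$

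The restriction on $\delta$ gives $|x_k\pm\gamma W_k/2|\asymp\varrho_k$. Outside a bounded number of cells near $t_0$, the logarithm of the $l$th factor is $\gamma W_l/x_l+O(h^3/|x_l|^3)$. Hence $|\Pi_k|\asymp\varrho_k^\gamma$. Use Euler's product for the sine on a symmetric interval about $t_0$, and a Riemann sum on the rest. This gives $\Theta_L:=\Pi_{L+d}=\Theta(\delta)+o(1)$.

In particular, $\kappa_--\kappa_+\Theta_L$ is bounded away from zero. The boundary condition therefore determines $Y_0$, and
$$|f_k|\le C\frac{|g_k|}{\varrho_k}+C\varrho_k^{\gamma-1}\sum_lW_l\varrho_l^{-\gamma-1}|g_l|. \tag{6}$$
For $g=1$ we have $Y_k-1=\Pi_k(Y_0-1)$, with $Y_0-1=\gamma/(\kappa_--\kappa_+\Theta_L)$. Consequently
$$|(T_0^{-1}1)_k|\asymp\varrho_k^{\gamma-1},\qquad\langle1,T_0^{-1}1\rangle=\frac{1-\Theta_L}{\kappa_--\kappa_+\Theta_L}. \tag{7}$$
The adjoint is obtained by exchanging $\kappa_+$ and $\kappa_-$. Since $\|\varrho^{\gamma-1}\|\asymp N_-$, $\|\varrho^{-\gamma-1}\|\asymp N_+$ and $\sum\varrho_k^{-2}\asymp L^2\le N_+^2N_-^2$, the lemma holds for $T_0$.

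*Step 2: a change of basis.* Put $\Gamma_{kl}=W_k^{-1}\int_0^1B_kB_l$. This matrix is banded and self-adjoint for the weights $W_k$. Its spectrum lies in $[c,1]$, and $\Gamma1=1$. Set $\alpha=\frac12+\frac\gamma{2d+2}$, and define
$$\phi_l=\sum_j(\Gamma^{\alpha-1})_{jl}B_j,\qquad\psi_k=\sum_j(\Gamma^{-\alpha})_{jk}B_j .$$
Then $\int\psi_k\phi_l=W_k1\{k=l\}$ and $\sum\phi_l=\sum\psi_k=1$. It follows that $\int\phi_k=\int\psi_k=W_k$.

A real power is approximable on $[c,1]$ by polynomials of degree $j$ with error $O(e^{-cj})$. As in Demko et al. (1984), this has two consequences. First, $\phi_k$ and $\psi_k$ are $O(e^{-c|t-\tau_k|/h})$. Second, for $\tau_k$ bounded away from the endpoints, they differ from their whole-line versions by $O(e^{-cL})$.

Mapping the indicator of cell $l$ to $\phi_l$ is a uniformly bounded isomorphism with uniformly bounded inverse. It preserves constants and integrals. Under this map $T$ becomes $T_0+E$, with entries $W_k^{-1}\langle\psi_k,\mathcal K_0\phi_l\rangle$. The integral identities and the exponential decay give $E_{kl}=O(he^{-c|k-l|})$.

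*Step 3: $E$ vanishes on the whole line.* Rescale so that $h=1$. Let $\tilde B=B*B$, so that $\Gamma_{kl}=\tilde B(l-k)$. Put $D=\operatorname{diag}(x_k)$ and $\Xi_{kl}=\operatorname{sgn}(l-k)$. The B-spline recurrence reads
$$(2d+2)\int_{x-1}^x\tilde B=(d+1+x)\tilde B(x)+(d+2-x)\tilde B(x-1).$$
Summing it over $x=j,j-1,\dots$ gives
$$2\int_{-\infty}^j\tilde B-1=\sum_i\operatorname{sgn}(i)\tilde B(j-i)+\frac j{d+1}\tilde B(j).$$
For $j=l-k$, the left side equals $\iint\operatorname{sgn}(t-s)B_k(s)B_l(t)\,ds\,dt$. By symmetry, $\int(t-t_0)B_kB_l=\frac12(x_k+x_l)\Gamma_{kl}$.

The constant part of the kernel contributes nothing to $E$, because integrals are preserved. The rest of $\mathcal K_0$ is multiplication by $t-t_0$ plus the kernel $\frac\gamma2\operatorname{sgn}(t-s)$. Its matrix of inner products in the B-spline basis is
$$(1-\alpha)D\Gamma+\alpha\Gamma D+\tfrac\gamma2\Gamma\Xi=\Gamma^\alpha\big(D+\tfrac\gamma2\Xi\big)\Gamma^{1-\alpha}.$$
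The equality holds because Toeplitz matrices commute, and commutation with $D$ differentiates their symbols. In the bases $\psi,\phi$ the matrix is therefore $D+\frac\gamma2\Xi$, exactly as for step functions.

*Step 4: perturbation.* Let $\chi$ be the projection onto the cells outside a small fixed neighbourhood of $t_0$. Steps 2 and 3 give $\|E\|=O(h)$ and $E=\chi E\chi+O(e^{-cL})$. Write $G=T_0^{-1}$. By (6) and (7),
$$\|G\chi\|=O(N_-),\qquad\|\chi G\|=O(N_+),\qquad\|\chi G\chi\|+\|\chi G1\|+\|\chi G^*1\|=O(1).$$
Up to an exponentially small error,
$$(T_0+E)^{-1}=G-G\chi E(I+\chi G\chi E)^{-1}\chi G .$$
The correction changes the four quantities in the lemma by $O(h^{1/2}N_+N_-)$, $O(hN_-)$, $O(hN_+)$ and $O(h)$, respectively. ∎

*Proof of Theorem 3.* Suppose that $\theta$ has a constant function component, so that $\eta(\theta)$ is a nonrandom vector $z$. The function component of $\mathcal K\theta$ is then $2(1-s)(Kz)_1+2s(Kz)_2$. Since $K$ is nonsingular, there is such a parameter $\theta^\sharp$ for which this function equals one. Its $\beta$-coordinate is nonzero, because $\mathcal K_01$ has slope $1-\gamma\ne0$. Choose $\theta^\flat$ in the same way for $\mathcal K^*$.

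Use trial vectors $b\theta^\sharp+(0,f)$ and test vectors $b'\theta^\flat+(0,g)$. In these fixed coordinates, $M_L$ and its inverse are
$$\begin{pmatrix}c_0&1^*\\1&T\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\0&T^{-1}\end{pmatrix}+\frac1{c_0-\langle1,T^{-1}1\rangle}\begin{pmatrix}1\\-T^{-1}1\end{pmatrix}\begin{pmatrix}1\\-(T^*)^{-1}1\end{pmatrix}^{*},$$
where $c_0=\langle\theta^\flat,\mathcal K\theta^\sharp\rangle$ does not depend on $L$.

Let $\mathcal B$ consist of the values of $Lt_0$ corresponding to the three points in Lemma 4 and to the point where $\iota=c_0$. Away from $\mathcal B$, the scalar denominator has modulus of order one. With $e=(1,0)$, Lemma 4 gives
$$\|M_L^{-1}\|_F=O(L^{1/2+a}),\quad\|M_L^{-1}e\|\asymp N_-,\quad\|(M_L^*)^{-1}e\|\asymp N_+,\quad|\langle e,M_L^{-1}e\rangle|\asymp1. \tag{8}$$
Lemma 2(i) now gives (ii) and the upper bound in (i).

Theorem 2 gives $\|\hat\theta-\theta_0\|^2\gtrsim_pL^{1+2a}/n$. The $\beta$-row of $M_L\vartheta=\xi_n+o_p(n^{-1/2})$, with $K_{22}\ne0$, gives
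$$|\hat\beta-\beta_0|\le C\|\hat f-f_0\|+O_p(\sqrt{L/n}).$$
So the lower bound holds for $\hat f$ itself. In the affine case, uniqueness follows from $\|M_L^{-1}\|\,\|\Delta_n\|=o_p(1)$. ∎

### S.5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The assumption gives $K_{11}K_{22}<0$ and $0<|\gamma|<1$. Since $a<1$ and $L^5=O(n)$, Theorem 3 applies.

Put $\hat M=M_L+\Delta_n$. By (8),
$$|\langle e,(\hat M^{-1}-M_L^{-1})e\rangle|=O_p(N_+N_-L/\sqrt n)=o_p(1).$$
Thus $|\langle e,\hat M^{-1}e\rangle|\asymp_p1$, and the spline block of $\hat M$ is invertible with probability tending to one.

Let $\tilde f$ solve the spline equations at $\beta=0$, and write $S_n(0,\tilde f)=ze$ with $z$ scalar. Linearity gives $\hat\beta=z\langle e,\hat M^{-1}e\rangle$, so $|z|\asymp_ps_n$ when $\beta_0=0$. A penalized root with $\beta=0$ exists exactly when $|z|\le\lambda_n$, which proves the claim. ∎

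*Proof of Proposition 1.* Let $\sigma^2=\operatorname{var}(u)$ and $y_+=\sum_jy_j$. Put $\chi(s)=\mathbb E(e^u\mid y_+=s)$. Integration by parts in the posterior gives
$$y_+-\Lambda\chi(y_+)=\mathbb E(u-\mathbb Eu\mid y)/\sigma^2. \tag{9}$$
The right side increases with $y_+$, so $\chi(s)\le C(1+s)$, locally uniformly in $\eta$. Also $\mathbb E(e^{ku}\mid y_+=s)=\chi(s)\cdots\chi(s+k-1)$. Hence $\Psi$ and its derivatives are bounded by polynomials in $y_+$, which has all moments.

The variable in (9) is the score for a common shift of $\eta$, and its variance is $\Lambda(1-\ell)$. Therefore
$$0<\Lambda(1-\ell)\le\sigma^{-2}.$$
In particular, $0<\ell<1$, and $\ell\to1$ as $\Lambda\to\infty$. The information matrix is thus positive definite and continuous in $\eta$, which completes the verification of (A.2).

Write $\Omega=R^{-1}$. By (3), $K_{jj}/\bar\mu_j=\Omega_{jj}-\ell v_j(\Omega v)_j$. If $\Omega$ has no positive off-diagonal entry, this is at least $(1-\ell)\Omega_{jj}>0$, so $w>0$.

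Conversely, suppose that $\Omega_{jk}>0$ for some $j\ne k$. Use visit indicators as covariates and a constant $f_0$, so that $\bar\mu$ can be any positive vector. Take $v$ proportional to the vector with $j$th entry $1$, $k$th entry $\epsilon$ and all other entries $\epsilon^2$. Then
$$v_j(\Omega v)_j=\Omega_{jj}+\epsilon\Omega_{jk}+O(\epsilon^2),\qquad v_k(\Omega v)_k=O(\epsilon).$$
For small $\epsilon$ and then large $\Lambda$, we obtain $K_{jj}<0<K_{kk}$.

Choose a smooth positive time density that places nearly all its mass on the event that the visits fall in $m$ prescribed disjoint intervals. The integrals of $w$ over the $j$th and $k$th intervals are then close to $K_{jj}$ and $K_{kk}$. Hence $w$ changes sign. ∎
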